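# Subexponential families of exact supports are identifiable from (1+o(1))k measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

When the left factor $X\in\mathbb C^{n\times r}$ of a sparse factorization $Z=XY$ is fixed, each column of $Y$ must be recovered from $n$ linear measurements. Suppose that its support belongs to a family $\mathcal F$ of sets of size $k$. If zeros are tolerated inside the supports, or if $X$ is generic, two disjoint supports already force $n\ge 2k$. This work studies how far that barrier can be lowered for *exact* supports, whose entries are arbitrary nonzero complex numbers, in the absence of noise.

For every $\mathcal F$, we construct a left factor that identifies all such vectors with $n\le k+15k^{1/3}(\ln(2|\mathcal F|))^{2/3}$. Conversely, for $d\le k$, at most $\binom rd^2$ supports can be distinguished by $k+d$ measurements, and the maximum is $\Theta(r^d)$ for fixed $k$. When $r=O(k)$, this gives a sharp threshold: $(1+o(1))k$ measurements suffice if, and only if, $\ln|\mathcal F|=o(k)$. The same threshold holds when only the support of $X$ is prescribed. We also show that the bound $k+O(\ln|\mathcal F|)$ is false in general.

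# Chapter 1. Introduction

## 1.1 Context and motivation

A sparsity constraint can require the support of a vector to be *contained in* an allowed set, or *equal to* an allowed set. The first model is closed under taking subsets. Its identifiability amounts to the linear independence of the columns of $X$ indexed by $S\cup S'$, for all allowed $S,S'$.

The report [1] also treats the second model. Its Theorem A.1 asks that each allowed set be independent and that, for $S\ne S'$, just *one* column in the symmetric difference be independent of the other columns of $S\cup S'$. The report applies this criterion only to closed families, where it reduces to the classical condition. This leaves open whether the weaker criterion saves any measurements.

## 1.2 Objective

We quantify this saving. Throughout, one left factor must work for all allowed supports and all nonzero values, with no exceptional set and no bound on the dynamic range.

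## 1.3 Related works

### 1.3.1 Sampling unions of subspaces

For closed models, the optimal number of measurements is $\max|S\cup S'|$, by Lu and Do [3] and Blumensath and Davies [4]. Zheng, Riccietti and Gribonval [2] develop right identifiability for these models. With $k+1$ measurements, one can recover almost every vector [4], but not in general every vector. To our knowledge, $\max|S\cup S'|$ was also the best general bound valid for every vector with an exact support.

Vaswani and Lu [5] show that an accurate prior estimate of the support reduces the number of measurements. Our first construction uses this principle, but the measurements themselves supply the estimate.

### 1.3.2 Coding theory

The barrier $2k$ for intervals of length $k$ is Reiger's bound [6]. Intervals without internal zeros are called solid bursts, and have been studied over finite fields [7]. Our second construction uses the degree distribution and tree analysis of Luby, Mitzenmacher, Shokrollahi and Spielman [8], together with selective families [9]. One of our lower bounds sums expected rank increments, as in the area theorem [10].

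### 1.3.3 Polynomial method

A family of $k$-subsets of $\{1,\dots,r\}$ with pairwise unions of size at most $k+d$, where $d\le k$, has at most $\binom rd$ members, by the Ray-Chaudhuri–Wilson theorem [11]. That theorem does not apply here, since intersection sizes are unrestricted. We adapt the polynomial method of [12], with polynomials built from the dependencies between columns of $X$. We also use the degree-splitting argument of Croot, Lev and Pach [13].

## 1.4 Contributions

The main contributions of this work are:

1. a left factor with at most $k+15k^{1/3}(\ln(2N))^{2/3}$ rows for any $N$ exact supports of size at most $k$, in any dimension (Theorem 3.1);
2. bounds on the number of supports of size $k$ that any left factor can distinguish, with the optimal exponent of $r$ for fixed $k$ (Theorems 4.1 and 4.2);
3. for $r=O(k)$, a characterization of the families of $k$-subsets identifiable from $(1+o(1))k$ measurements, whether we choose $X$ or only its support (Corollary 4.1).

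The last result also gives globally identifiable models with both factors unknown, provided the right support contains an identity block (Lemma 2.3).

In addition, intervals of length $k\ge2$ need exactly $k+2$ measurements when $r\ge9k^2$ (Proposition 3.1). Some families of polynomial size need $k+\Omega(\ln^2k)$ measurements (Theorem 4.3). We do not determine the optimal second-order term for arbitrary families.

## 1.5 Reading guidelines

Chapter 2 sets up the problem, Chapter 3 gives the constructions, and Chapter 4 proves the lower bounds. The proofs of results marked (⋆) are completed in Appendix A.

# Chapter 2. Identifiability with exact supports

## 2.1 Framework

Write $[r]=\{1,\dots,r\}$. For $S\subseteq[r]$ and a nonempty family $\mathcal F$ of subsets of $[r]$, put
$$\Sigma_S=\{y\in\mathbb C^r:\operatorname{supp}(y)=S\},\qquad \Sigma_{\mathcal F}=\bigcup_{S\in\mathcal F}\Sigma_S .$$
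The closure $\overline{\mathcal F}$ consists of all subsets of members of $\mathcal F$.

Let $x_1,\dots,x_r$ be the columns of $X\in\mathbb C^{n\times r}$. The rank $\operatorname{rk}U$ and the independence of a set $U\subseteq[r]$ refer to the corresponding columns. An index $e\in U$ is a *coloop* of $U$ if $\operatorname{rk}(U\setminus\{e\})<\operatorname{rk}U$. The matrix $X$ has *full spark* if every set of at most $n$ columns is independent. Generic matrices and Vandermonde matrices with distinct nodes have this property.

**Definition 2.1.** The matrix $X$ *identifies* $\mathcal F$ if $y\mapsto Xy$ is injective on $\Sigma_{\mathcal F}$. A left support $S_L\in\{0,1\}^{n\times r}$ *identifies* $\mathcal F$ if every matrix with support exactly $S_L$ does. The smallest possible values of $n$ are denoted $\nu(\mathcal F)$ and $\nu_{\rm supp}(\mathcal F)$ respectively.

*Remark.* The first property is global exact right identifiability [1, Definition 3.2] for the right supports whose columns belong to $\mathcal F$. For a family of $k$-subsets, we have $k\le\nu(\mathcal F)\le\nu_{\rm supp}(\mathcal F)$.

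## 2.2 Basic characterizations

**Lemma 2.1** ([1, Theorem A.1], for one column)**.** *The matrix $X$ identifies $\mathcal F$ if, and only if, every $S\in\mathcal F$ is independent and, for all distinct $S,S'\in\mathcal F$, the set $S\triangle S'$ contains a coloop of $S\cup S'$.*

*Proof.* The set $\Sigma_S-\Sigma_{S'}$ consists of the vectors supported in $S\cup S'$ that have no zero on $S\triangle S'$. For $S=S'$, injectivity therefore means that $S$ is independent.

For $S\ne S'$, the space of kernel vectors supported in $S\cup S'$ must be covered by the hyperplanes $\{y_e=0\}$, $e\in S\triangle S'$. Over $\mathbb C$, this happens exactly when it lies in one of them, that is, when one such $e$ is a coloop. ∎

**Lemma 2.2.** *Let $u=\max_{S,S'\in\mathcal F}|S\cup S'|$. Then $\nu(\overline{\mathcal F})=u$. Moreover, a full spark matrix identifies $\mathcal F$ if, and only if, it has at least $u$ rows.*

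*Proof.* Identifying $\overline{\mathcal F}$ means that every $S\cup S'$ is independent. This requires $u$ rows, and any full spark matrix with at least $u$ rows achieves it. If a full spark matrix has fewer than $|S\cup S'|$ rows, then $S\cup S'$ is dependent and has no coloop, so the criterion of Lemma 2.1 fails. ∎

The quantity $\nu_{\rm supp}$ governs a problem in which both factors are unknown. Fix $m\ge1$. Let $\Omega(S_L,\mathcal F)$ consist of the pairs of supports
$$\big(S_LP,\;P^T[\,I_r\ \ R\,]\big),$$
where $P$ is a permutation matrix and the $m$ columns of $R$ belong to $\mathcal F$. Call this family *globally identifiable* if any two pairs of factors with exact supports in it and with the same product differ by a scaled permutation [1, Definition 2.4].

**Lemma 2.3.** *The family $\Omega(S_L,\mathcal F)$ is globally identifiable if, and only if, $S_L$ identifies $\mathcal F$.*

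*Proof.* Suppose that $S_L$ identifies $\mathcal F$. After undoing the permutations, an equality of products reads
$$X[\Lambda\ \ Y]=X'[\Lambda'\ \ Y'],$$
with $\Lambda,\Lambda'$ invertible and diagonal. Thus $X'=XE$ for $E=\Lambda\Lambda'^{-1}$, and $XY=XEY'$. The columns of $EY'$ lie in $\Sigma_{\mathcal F}$, so $Y=EY'$. The two pairs differ by the scaling $E$.

Conversely, suppose that $\operatorname{supp}X=S_L$ and $Xy=Xy'$ for distinct $y,y'\in\Sigma_{\mathcal F}$. The right factors $[I_r\ y\cdots y]$ and $[I_r\ y'\cdots y']$ give the same product. The pairs are inequivalent, since the block $I_r$ forces the scaled permutation to be the identity. ∎

## 2.3 Problem formulation

**Problem 1.** How far below $\max|S\cup S'|$ can $\nu(\mathcal F)$ and $\nu_{\rm supp}(\mathcal F)$ be? When are they asymptotic to $k$, the number of measurements needed for a known support?

# Chapter 3. Constructions

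## 3.1 A left factor with three blocks

Recovering some coordinates of a vector reveals its exact support on those coordinates. If the coordinates were sampled at random, all remaining candidate supports are close to one another, so their pairwise unions have size close to $k$. We apply this observation twice.

**Theorem 3.1.** *Let $\mathcal F$ consist of $N$ subsets of $[r]$, each of size at most $k$, where $k\ge1$. Then*
$$\nu(\mathcal F)\le k+15\,k^{1/3}\big(\ln(2N)\big)^{2/3}.$$

*Proof.* Put
$$L=2\ln(2N),\qquad \theta=(L/k)^{1/3},\qquad \delta=\theta^2k.$$
Since $9\cdot2^{2/3}<15$, it suffices to use $k+9\delta$ rows. If $\theta\ge1/2$, this is at least $2k$, and Lemma 2.2 applies. Assume that $\theta<1/2$.

Assign each index independently to $R_1$, $R_2$ or $R_3$, with probabilities $\theta^2$, $\theta$ and $1-\theta-\theta^2$. Define
$$n_1=\Big\lfloor2\delta+\tfrac73\delta\Big\rfloor,\quad n_2=\Big\lfloor\theta k+\tfrac12\delta+\tfrac73\delta\Big\rfloor,\quad n_3=\Big\lfloor k-\theta k-\tfrac12\delta+\tfrac73\delta\Big\rfloor .$$
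Their sum is at most $k+9\delta$.

For $S,S'\in\mathcal F$, possibly equal, write $U=S\cup S'$ and $D=S\triangle S'$. Note that $|U|\le k+|D|/2$. Consider the following conditions:

- (a) $|U\cap R_1|\le n_1$;
- (b) if $|D|>\theta k$, then $D$ meets $R_1$; otherwise $|U\cap R_2|\le n_2$;
- (c) if $|D|>\delta$, then $D$ meets $R_2$; otherwise $|U\cap R_3|\le n_3$.

We claim that each fails with probability at most $e^{-L}$. In the first cases of (b) and (c), this follows from $\theta^2\cdot\theta k=\theta\delta=L$.

In the other cases, the count is a sum of independent Bernoulli variables. The three means are at most
$$2\delta,\qquad \theta k+\delta/2,\qquad k-\theta k-\delta/2 .$$
Each variance is at most $v=2\theta k$. For the third, use $(\theta+\theta^2)(k+\delta/2)\le\frac32\cdot\frac98\theta k$. By Bernstein's inequality, with probability at least $1-e^{-L}$, the count exceeds its mean by at most
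$$\sqrt{2vL}+\tfrac23L=2\delta+\tfrac23\theta\delta\le\tfrac73\delta .$$
This proves the claim. Since $3N^2e^{-L}=3/4$, some partition satisfies (a)–(c) for all pairs.

Let $X$ be block diagonal, with a full spark block of $n_i$ rows on the columns $R_i$. Suppose that $Xy=Xy'$, with $y\in\Sigma_S$ and $y'\in\Sigma_{S'}$. By (a), $y=y'$ on $R_1$. Since $y-y'$ has no zero on $D$, the set $D$ misses $R_1$.

Condition (b) now gives $|U\cap R_2|\le n_2$, so $y=y'$ on $R_2$. Hence $D$ misses $R_2$, and (c) gives $y=y'$ on $R_3$. ∎

**Example 3.1.** There are at most $(r+1)^{2c}$ unions of at most $c\ge1$ intervals in $[r]$. Those of size at most $k$ are therefore identifiable from $k+O\big(k^{1/3}(c\ln(r+1))^{2/3}\big)$ measurements. For $r\ge2k$, a generic matrix needs $2k$.

## 3.2 Prescribing only the left support

Theorem 3.1 relies on the values in the three blocks. When $r=O(k)$, a zero pattern alone achieves the same first-order term.

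**Theorem 3.2.** *For every $\kappa\ge2$ and $\varepsilon>0$, there is $\eta>0$ with the following property. If $r\le\kappa k$, all members of $\mathcal F$ have size at most $k$, and $\ln(2|\mathcal F|)\le\eta k$, then*
$$\nu_{\rm supp}(\mathcal F)\le(1+\varepsilon)k.$$

View each row of a left support as a subset of $[r]$. A *stopping set* is a set that meets no row in exactly one index. The support of a kernel vector is a stopping set, whatever the nonzero values of $X$. A union of stopping sets is a stopping set, so every $U$ contains a largest one, called its *core*.

We need two versions of standard constructions, from [8] and [9] respectively.

**Lemma 3.1.** (⋆) *For every $\gamma\in(0,1)$, there are $c>0$ and $K_0$ such that the following holds for all integers $K\ge K_0$ and all $r$. There is a random system of at most $(1+4\gamma)K$ rows for which each fixed set of size at most $K$ has a core larger than $\gamma K$ with probability at most $e^{-cK}$.*

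**Lemma 3.2.** (⋆) *For real $s\in[1,r]$, there is a system of at most $40s\ln(er/s)$ rows with no nonempty stopping set of size at most $s$.*

*Proof of Theorem 3.2.* By adding unused columns, assume that $r=\lfloor\kappa k\rfloor$. We will choose $\gamma\in(0,1/2)$ small and then $\eta$ small. Since $\ln2\le\eta k$, this also makes $k$ large.

Put $N=|\mathcal F|$ and $K=\lfloor(1+\gamma)k\rfloor$. Call a pair $(S,S')$ *close* if $|S\cup S'|\le K$. In particular, $(S,S)$ is close. We stack three systems of rows.

1. For small $\eta$, we have $N^2e^{-cK}<1$. Lemma 3.1 then gives a system in which the union of every close pair has a core of size at most $2\gamma k$.

2. Add the system of Lemma 3.2 with $s=2\gamma k$. The union of a close pair now contains no nonempty stopping set. It is therefore independent for all nonzero values of $X$.

3. A pair that is not close satisfies $|S\triangle S'|>\gamma k$. Draw a row containing each index independently with probability $1/(4k)$. It meets $S\cup S'$ in a single index, belonging to $S\triangle S'$, with probability at least
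$$\frac{\gamma k}{4k}\Big(1-\frac1{4k}\Big)^{2k}\ge\frac\gamma8 .$$
That index is then a coloop for all nonzero values of $X$. By a union bound, some choice of $\lceil16\ln(2N)/\gamma\rceil$ rows serves all these pairs.

By Lemma 2.1, the resulting support identifies $\mathcal F$. Its number of rows is at most
$$(1+4\gamma)(1+\gamma)k+80\gamma k\ln\frac{e\kappa}{2\gamma}+\frac{16\eta k}{\gamma}+1 .$$
For suitable $\gamma$ and $\eta$, this is at most $(1+\varepsilon)k$. ∎

## 3.3 An exact answer for intervals

**Proposition 3.1.** (⋆) *Let $k\ge2$, $r\ge9k^2$, and let $\mathcal F$ be the family of intervals of length $k$ in $[r]$. Then $\nu(\mathcal F)=k+2$.*

*Proof of the upper bound.* Each interval contains exactly one multiple of $k$. A full spark block with two rows on these multiples determines its position and value.

Number the remaining indices consecutively. The rest of the support becomes an interval of length $k-1$, whose starting point is now known to lie among $k$ consecutive integers. Use $k$ more rows to sum the entries in each residue class modulo $k$ of the new numbering. Exactly one sum vanishes, and it determines the starting point. The other sums are the remaining values.

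The lower bound is deferred to the appendix. ∎

# Chapter 4. Lower bounds

In this chapter, all members of $\mathcal F$ have size exactly $k$. No structure is assumed on $X$.

## 4.1 Counting identifiable supports

**Theorem 4.1.** *If a matrix with $n=k+d$ rows identifies $\mathcal F$, where $0\le d\le k$, then*
$$|\mathcal F|\le\min\left\{\binom rd^2,\ \binom r{\lfloor n/2\rfloor}\right\}.$$

*Proof.* For $|A|\le j\le k$ and every $k$-subset $S$, we have
$$\binom{k-|A|}{j-|A|}\mathbf 1[A\subseteq S]=\sum_{B\supseteq A,\ |B|=j}\mathbf 1[B\subseteq S].\tag{4.1}$$
Thus the functions $S\mapsto\mathbf 1[A\subseteq S]$ with $|A|\le j$ span a space of dimension at most $\binom rj$.

Define a real matrix indexed by $\mathcal F$:
$$P_{S,S'}=\sum_{\substack{A\subseteq S\setminus S'\\ A\cup S'\text{ independent}}}(-1)^{|A|}.$$
Every set $A$ in this sum has size at most $d$. For fixed $S'$, the column $P_{\bullet,S'}$ is therefore a combination of the functions above with $j=d$. Hence $\operatorname{rank}P\le\binom rd$.

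We have $P_{S,S}=1$. If $e\in S\setminus S'$ is a coloop of $S\cup S'$, the involution $A\mapsto A\triangle\{e\}$ cancels the terms in pairs, so $P_{S,S'}=0$. By Lemma 2.1, the entrywise product $P\circ P^T$ is the identity matrix. The standard rank inequality for entrywise products gives
$$|\mathcal F|=\operatorname{rank}(P\circ P^T)\le(\operatorname{rank}P)^2\le\binom rd^2 .$$

For the second bound, let $\mathcal I$ be the set of pairs $(A,B)$ of disjoint sets with independent union. Put
$$G_{S,S'}=\sum_{(A,B)\in\mathcal I}(-1)^{|A|+|B|}\,\mathbf 1[A\subseteq S]\,\mathbf 1[B\subseteq S'].$$
The same involution, applied to $A$ or to $B$, gives $G_{S,S'}=0$ for $S\ne S'$. When $S=S'$, each index of $S$ can belong to $A$, to $B$, or to neither. Thus $G=(-1)^kI$.

Suppose that $|\mathcal F|>\binom r{\lfloor n/2\rfloor}$. By (4.1), there is a nonzero real vector $\lambda$ such that $w_A:=\sum_{S\supseteq A}\lambda_S$ vanishes whenever $|A|\le\lfloor n/2\rfloor$. Every pair in $\mathcal I$ satisfies $|A|+|B|\le n$. Consequently,
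$$(-1)^k\|\lambda\|^2=\lambda^TG\lambda=\sum_{(A,B)\in\mathcal I}(-1)^{|A|+|B|}w_Aw_B=0,$$
a contradiction. ∎

*Remark.* For $n=2k-1$, the bound $\binom r{k-1}$ is asymptotically exact as $r\to\infty$ with $k$ fixed. Indeed, Lemma 2.2 applies to the $\binom{r-1}{k-1}$ sets containing a given index.

## 4.2 The optimal exponent for fixed sparsity

**Theorem 4.2.** *Fix $k\ge1$ and $0\le d\le k$. As $r\to\infty$, the largest family of $k$-subsets of $[r]$ identifiable from $k+d$ measurements has size $\Theta(r^d)$.*

*Proof.* The $\binom{r-k+d}{d}$ sets containing a given $(k-d)$-set provide the lower bound, by Lemma 2.2.

For the upper bound, let $X$ have $n=k+d$ rows and identify $\mathcal F$. Put $q=(n+1)^k$ and $K=(4k)^q$. We prove by induction on $\rho\in\{0,\dots,d\}$ that, for every $\mathcal G\subseteq\mathcal F$,
$$\big(\operatorname{rk}(S\cup S')\le k+\rho\ \text{ for all }S,S'\in\mathcal G\big)\quad\Longrightarrow\quad|\mathcal G|\le(Kr)^\rho .\tag{4.2}$$
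The case $\rho=d$ proves the theorem. By Lemma 2.1, distinct members have a union of rank at least $k+1$, which settles $\rho=0$. Now let $\rho\ge1$ and $\mathcal G\ne\emptyset$.

*Linearization.* Write $S=\{s_1<\dots<s_k\}$, and set
$$w_S=(1,x_{s_1})\otimes\dots\otimes(1,x_{s_k})\in\mathbb C^q.$$
Consider the matrix with columns $x_{s_j}$ for $j\ne i$, followed by $x_{s'_1},\dots,x_{s'_k}$. Each of its minors is affine in every column, hence is a bilinear form in $(w_S,w_{S'})$. Collecting the minors of order $k+\rho$ gives a vector-valued bilinear map $B_i$ such that
$$B_i(w_S,w_{S'})=0\iff\operatorname{rk}\big((S\setminus\{s_i\})\cup S'\big)\le k+\rho-1 .$$
For any $S,S'\in\mathcal G$, some $B_i$ vanishes on $(w_S,w_{S'})$ or on $(w_{S'},w_S)$. This is immediate if $S=S'$. Otherwise, delete the coloop given by Lemma 2.1.

*Passing to a subfamily.* Start with $\mathcal H=\mathcal G$, and let $W=\operatorname{span}\{w_S:S\in\mathcal H\}$. If a proper subspace of $W$ contains $w_S$ for at least a fraction $1/(4k)$ of the members, keep only these members and update $W$. This process stops after at most $q$ steps. Then $|\mathcal H|\ge|\mathcal G|/K$, and any fraction at least $1/(4k)$ of $\mathcal H$ spans $W$.

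*A common vanishing condition.* For some $i$, the map $B_i$ vanishes on at least a fraction $1/(2k)$ of the ordered pairs of $\mathcal H$. Call $S$ *heavy* if $B_i(w_S,w_{S'})=0$ for at least a fraction $1/(4k)$ of the $S'\in\mathcal H$. By averaging, at least a fraction $1/(4k)$ of the members are heavy.

For heavy $S$, the linear map $B_i(w_S,\cdot)$ vanishes on $W$. The vectors $w_S$ with $S$ heavy also span $W$. Therefore $B_i$ vanishes on $W\times W$.

Finally, split $\mathcal H$ into at most $r$ classes according to $s_i$. Within a class, $(S\setminus\{s_i\})\cup S'=S\cup S'$, so all unions have rank at most $k+\rho-1$. Induction gives $|\mathcal G|\le Kr(Kr)^{\rho-1}$. ∎

## 4.3 The second-order term

One might hope to improve Theorem 3.1 to $k+O(\ln N)$. The next result rules this out. We use Nelson's theorem [14]: for $p\ge12$, there are at most $2^{p^3/4}$ representable matroids on $[p]$. In particular, this bounds the number of possible collections of independent column sets of a matrix with $p$ columns.

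**Theorem 4.3.** *Let $k\ge27$ and $\ln k\le L\le k/8$. There is a family $\mathcal F$ of at most $e^{6L}$ subsets of $[2k]$, each of size $k$, such that*
$$\nu(\mathcal F)\ge k-1+\frac L{20}\ln\frac{k}{8L}.$$

*Proof.* For each integer $0\le t\le k/4$, let $\mu_t$ be the uniform distribution on pairs $(S,S')$ of $k$-subsets with $|S\setminus S'|=t$. For $t=0$, say that $X$ *fails* on the pair if $S$ is dependent. For $t\ge1$, say that it fails if $S\triangle S'$ contains no coloop of $S\cup S'$.

Draw $\lceil2k^3e^L\rceil$ independent pairs from each $\mu_t$, and let $\mathcal F$ consist of all sets drawn. Then $|\mathcal F|\le3k^4e^L\le e^{6L}$.

If a given matroid fails with $\mu_t$-probability greater than $e^{-L}$, it passes all samples from $\mu_t$ with probability at most $e^{-2k^3}$. There are at most $k\,2^{2k^3}$ choices of the matroid and of $t$. We can therefore fix the samples so that every $X$ identifying $\mathcal F$ fails with probability at most $e^{-L}$ under every $\mu_t$.

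Fix such an $X$, with $n$ rows. Let $T$ be a uniform $(k+t)$-subset of $[2k]$. Denote its expected rank by $\rho_t$ and its expected fraction of coloops by $h_t$. The case $t=0$ gives
$$\rho_0\ge k(1-e^{-L})\ge k-1.$$
Deleting a uniform element of $T$ gives
$$\rho_t-\rho_{t-1}=h_t\ge0.\tag{4.3}$$

We claim that $h_t>L/(20t)$ for $L\le t\le k/4$. Otherwise, by Markov's inequality, the fraction of coloops is at most $L/(10t)$ with probability at least $1/2$.

Under $\mu_t$, the union $T=S\cup S'$ is uniform, and $S\triangle S'$ is a uniform $2t$-subset of $T$. Draw its elements one at a time. On the preceding event, each draw is a coloop with conditional probability at most
$$\frac L{10t}\cdot\frac{k+t}{k-t}\le\frac L{6t}\le\frac16 .$$
The failure probability is thus at least
$$\tfrac12\Big(1-\frac L{6t}\Big)^{2t}\ge\tfrac12e^{-2L/5}>e^{-L},$$
a contradiction. Summing (4.3) now yields
$$n\ge k-1+\frac L{20}\sum_{L\le t\le k/4}\frac1t\ge k-1+\frac L{20}\ln\frac k{8L}.\qquad∎$$

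## 4.4 The threshold

**Corollary 4.1.** *Let $\mathcal F_k$ be a nonempty family of $k$-subsets of $[r_k]$, where $r_k=O(k)$. As $k\to\infty$, the following assertions are equivalent:*

1. $\ln|\mathcal F_k|=o(k)$;
2. $\nu(\mathcal F_k)=(1+o(1))k$;
3. $\nu_{\rm supp}(\mathcal F_k)=(1+o(1))k$;
4. *there are left supports $S_L$ with $(1+o(1))k$ rows for which $\Omega(S_L,\mathcal F_k)$ is globally identifiable.*

*Proof.* Theorem 3.2 gives $1\Rightarrow3$, and $k\le\nu\le\nu_{\rm supp}$ gives $3\Rightarrow2$. If $d=\nu(\mathcal F_k)-k=o(k)$, Theorem 4.1 gives
$$\ln|\mathcal F_k|\le2\ln\binom{r_k}{d}=o(k),$$
so $2\Rightarrow1$. Finally, $3\Leftrightarrow4$ is Lemma 2.3. ∎

# Chapter 5. Conclusion

## 5.1 Open questions

1. What is the worst-case value of $\nu(\mathcal F)-k$ for families of at most $k^6$ supports of size $k$? Theorems 3.1 and 4.3 place it between $\Omega(\ln^2k)$ and $O(k^{1/3}\ln^{2/3}k)$.
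2. Can $\binom rd^2$ be replaced by $\binom rd$ in Theorem 4.1?
3. Which condition replaces $\ln|\mathcal F|=o(k)$ when $r/k$ is unbounded?

## 5.2 Synthesis

The criterion for non-closed families in [1] can save a factor asymptotic to two, which is the largest possible saving. For $k$-subsets in dimension $r=O(k)$, an unknown exact support costs asymptotically no more than a known one precisely when the family is subexponential. Generic matrices never achieve any saving.

## 5.3 Possible impact and future direction

These results concern noiseless identifiability. A uniform estimate $\|y-y'\|\le C\|X(y-y')\|$ on $\Sigma_{\mathcal F}$ would extend by continuity to $\Sigma_{\overline{\mathcal F}}$, and would again require $\max|S\cup S'|$ rows. A natural next step is to quantify stability in terms of the smallest nonzero entry.

# Appendix A. Proofs

## A.1 Proofs for Section 3.2 (Prescribing only the left support)

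*Proof of Lemma 3.1.* Indices will choose their rows independently, with a common law. The core of $U$ is monotone in $U$, so we may add fictitious indices and assume that $|U|=K$.

*One block.* Choose an integer $\tau\ge2$ such that
$$\beta:=\frac{\tau}{(\tau-1)(1+\gamma)}<1.$$
A block of capacity $b$ has $\lfloor(1+\gamma)b\rfloor$ rows. An index entering it chooses a degree $t\in\{2,\dots,\tau\}$ with probability
$$\pi_t=\frac{\tau}{(\tau-1)t(t-1)},$$
and then joins $t$ distinct rows chosen uniformly. We show that $b$ indices have an expected core of size $o(b)$ as $b\to\infty$.

In successive rounds, remove every index that is alone in one of its rows. No index of the core is ever removed.

An index has degree $t$ and enters a given row with probability $t\pi_t/\lfloor(1+\gamma)b\rfloor$. Also, an exploration of fixed depth in the incidence graph meets a cycle with probability $o(1)$. The neighbourhood of an index, to any fixed depth, therefore converges in law to a tree. In this tree, each row has independent Poisson numbers of children of each degree $t$, with means $t\pi_t/(1+\gamma)=\beta/(t-1)$.

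Allow an index of the tree to be removed only through a child row, which can only delay removals. Let $y_\ell$ be the probability that some child of a given row survives $\ell$ rounds. Then $y_0<1$, and
$$1-y_{\ell+1}=\exp\Big(-\beta\sum_{t=2}^{\tau}\frac{y_\ell^{t-1}}{t-1}\Big)\ge(1-y_\ell)^\beta .$$
Hence $y_\ell\to0$. The root survives $\ell+1$ rounds with probability at most $y_\ell$. Letting first $b$ and then $\ell$ tend to infinity proves the claim.

*Many blocks.* For $K\ge b$, take $q=\lceil(1+\gamma)K/b\rceil$ disjoint blocks, so that $qb\le3K$. Send each index to a uniformly chosen block. Call an index of $U$ *bad* if it lies in the core, or if its block receives more than $b$ indices of $U$.

The number of other indices of $U$ in the block of a given index has mean and variance at most $b/(1+\gamma)$. By Chebyshev's inequality, that block is overloaded with probability at most $2/(\gamma^2b)$. The cores of the blocks that are not overloaded have expected total size at most $q\cdot o(b)$. We can therefore fix $b$, depending only on $\gamma$, so that the expected number of bad indices is at most $\gamma K/2$.

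Each block contains at most $b$ indices of $U$ that are not bad. Changing the choices of one index affects at most two blocks, so it changes the number of bad indices by at most $2b$. McDiarmid's inequality gives
$$\Pr\big(|\operatorname{core}(U)|>\gamma K\big)\le\exp\Big(-\frac{\gamma^2K}{8b^2}\Big).$$
For $K\ge2b/\gamma$, the number of rows is at most $(1+\gamma)^2K+2b\le(1+4\gamma)K$. ∎

*Proof of Lemma 3.2.* Consider each $j\in\{s,s/2,s/4,\dots\}$ with $j\ge1$. A random row containing each index independently with probability $1/(2j)$ meets a given set of size $t\in(j/2,j]$ exactly once with probability
$$\frac t{2j}\Big(1-\frac1{2j}\Big)^{t-1}\ge\frac18 .$$
There are at most $(er/j)^j$ such sets. By a union bound, some choice of $\lceil8j\ln(er/j)\rceil\le9j\ln(er/j)$ rows serves them all. The total number of rows is at most
$$9s\sum_{i\ge0}2^{-i}\big(\ln(er/s)+i\ln2\big)\le40s\ln(er/s).\qquad∎$$

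## A.2 Proofs for Section 3.3 (An exact answer for intervals)

*Proof of the lower bound in Proposition 3.1.* Suppose that a matrix with $k+1$ rows identifies the $N=r-k+1>8k^2$ intervals. A matrix with fewer rows can be padded with zero rows.

By Lemma 2.1, the spans $H_S$ of the intervals are distinct hyperplanes. Regard them as points of the dual projective space. A line in this space consists of the hyperplanes containing a fixed subspace $W$ of dimension $k-1$. Say that $S$ *owns* this line if $W$ is spanned by $k-1$ of its columns. Each $S$ owns $k$ lines.

If $e\in S\setminus S'$ is a coloop of $S\cup S'$, then the columns of $S\setminus\{e\}$ lie in $H_{S'}$. Thus the line through any two of our points is owned by one of them.

Let $\ell$ be a line containing the maximum number $M$ of points. Counting pairs gives $\binom N2\le Nk(M-1)$, so $M>4k$.

A point outside $\ell$ is joined to the points of $\ell$ by $M$ distinct lines, and it owns at most $k$ of them. It therefore lies on at least $M-k$ lines owned by points of $\ell$. There are at most $Mk$ such lines, and two points share at most one. If $2k$ points lay outside $\ell$, we would have
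$$2k(M-k)-\binom{2k}2\le Mk,$$
which gives $M\le4k-1$. Hence at most $2k-1$ points lie outside $\ell$. Also, at most one point on $\ell$ does not own $\ell$.

All but at most $2k$ intervals therefore own $\ell$. Since $N\ge3(2k+1)$, three consecutive intervals do, say those starting at $i$, $i+1$ and $i+2$.

Let $W$ be the subspace defining $\ell$. Each of these three intervals has exactly one column outside $W$. No two can share that column, because their spans are distinct. The middle interval must therefore contain an index belonging to neither of the other two. This is impossible for $k\ge2$. ∎
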